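# A SHORT PROOF OF THE ADAPTIVE RATE FOR WAVELET REGRESSION WITH WEAKLY DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random design regression with exponentially strongly mixing observations and square integrable errors. Chesneau bounded the mean integrated squared error of an adaptive wavelet estimator in this model over Besov balls. We give a short proof of his theorem. The dependence is handled by one deviation bound, proved directly from the definition of strong mixing. The argument covers every mixing exponent $\theta>0$ and every threshold constant $\kappa>1$.

2000 *Mathematics Subject Classification*: 62G08, 62G20.

## 1. Introduction

We observe $n\ge2$ consecutive terms of a stationary process $(X_i,Y_i)_{i\in\mathbb Z}$ satisfying

$$Y_i=f(X_i)+\xi_i. \tag{1}$$

The design variables $X_i$ have a known density $g$ on $[0,1]$. The errors $\xi_i$ are identically distributed, centered and square integrable, and their sequence is independent of the design. An estimator $\widehat f$ of the unknown function $f$ is assessed by its Mean Integrated Squared Error (MISE),

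$$\mathbf R(\widehat f,f)=\mathbb E\|\widehat f-f\|_2^2,$$

where $\|\cdot\|_2$ is the norm of $\mathbb L^2([0,1])$.

For independent data, wavelet thresholding is studied in [9], [10] and [11]. For data whose strong mixing coefficient at lag $q$ is $O(\exp(-cq^\theta))$, Chesneau [4, Theorem 1] proved that hard thresholding of truncated empirical coefficients gives

$$\mathbf R(\widehat f,f)\le C\left(\frac{\ln n_\theta}{n_\theta}\right)^{2s/(2s+1)},\qquad n_\theta=n^{\theta/(\theta+1)},$$

over Besov balls of smoothness $s$. His proof combines a variance bound based on Davydov's inequality, a fourth moment bound, the Bernstein inequality of Modha and Masry [17], and a four-term decomposition of the thresholding error. The same scheme is used for additive models in [7], with a different Bernstein inequality. See [5] and [6] for further results under strong mixing.

We prove the theorem of [4] without estimating the variance or the fourth moment of the coefficient estimators, and without coupling or any quoted concentration inequality. The idea is to divide the exponential of each summand by its conditional expectation given the data at least $q$ steps earlier. Along a residue class modulo $q$, these ratios have a product of mean one. After taking logarithms, the cost of the dependence is additive, and Markov's inequality controls it. All the coefficients are then accurate on a single event of high probability, on which the argument is deterministic. The only outside results used are the standard facts about wavelets stated in Section 3.

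The ingredients have precedents. Martingales along residue classes are used for mixing data by Agarwal and Duchi [2] and by Abélès, Clerico and Neu [1]. Averaging over the classes by convexity goes back to Hoeffding [13], and normalizing by a conditional Laplace transform is the usual construction of an exponential martingale. Inequality (11) below is a case of Ibragimov's covariance inequality [14], which we reprove in one line. Deviation bounds with an exponential term and a mixing remainder are known through blocking and coupling; see [3] and [15]. The truncation comes from [9], and the deterministic treatment of thresholding follows [9], [10] and [11]. Our contribution is to combine these ideas into a short and complete proof.

Sections 2, 3 and 4 set out the assumptions, the wavelets and the estimator. The results are stated in Section 5 and proved in Section 6.

## 2. Assumptions on the model

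The assumptions are those of [4].

- The process $Z_i=(X_i,Y_i)$ is strictly stationary. Write $\mathcal F_i=\sigma(Z_\ell,\ \ell\le i)$ and
$$\alpha_q=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|;\ A\in\mathcal F_0,\ B\in\sigma(Z_\ell,\ \ell\ge q)\big\}.$$
For some constants $\gamma,c,\theta>0$,
$$\alpha_q\le\gamma\exp(-cq^\theta),\qquad q\ge1. \tag{2}$$

- For some known constants $C_*,c_*>0$,
$$|f(x)|\le C_*,\qquad g(x)\ge c_*,\qquad x\in[0,1]. \tag{3}$$

## 3. Wavelet bases and Besov balls

Fix a positive integer $N$. The Daubechies wavelets $db2N$, adapted to the interval as in [8], provide an integer $\tau$ and an orthonormal basis

$$\{\phi_{\tau,k};\ 0\le k<2^\tau\}\cup\{\psi_{j,k};\ j\ge\tau,\ 0\le k<2^j\}$$

of $\mathbb L^2([0,1])$. The coefficients of $f$ are $c_{\tau,k}=\int_0^1f\phi_{\tau,k}$ and $d_{j,k}=\int_0^1f\psi_{j,k}$. A sum over $k$ at level $j$ always runs from $0$ to $2^j-1$.

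Let $s\in(0,N)$, $p,r\ge1$ and $H>0$. As in [4], we use the Besov ball $B^s_{p,r}(H)$ through its wavelet characterization (see [12, Chapter 9] and [16]): there is a constant $H^*$ such that, for every $f$ in this ball, the sequence

$$\Big(2^{j(s+1/2-1/p)}\big(\textstyle\sum_k|d_{j,k}|^p\big)^{1/p}\Big)_{j\ge\tau}$$

has $\ell^r$ norm at most $H^*$. In particular,

$$\Big(2^{-j}\sum_k|d_{j,k}|^p\Big)^{1/p}\le H^*2^{-j(s+1/2)},\qquad j\ge\tau. \tag{4}$$

## 4. Estimators

The estimator is tuned by a real number $m=m_n>1$. In [4], $m=n_\theta$. The proof uses only the following properties of this choice, so we allow any sequence that has them:

$$m\to\infty,\qquad \frac{m(\ln m)^{1/\theta}}{n}\to0\qquad(n\to\infty). \tag{5}$$

Put

$$\mu^2=\frac{C_*^2+\mathbb E(\xi_1^2)}{c_*},\qquad v=\frac{\ln m}{m},\qquad \lambda_n=\mu\sqrt v,\qquad \gamma_n=\frac{\mu}{\sqrt v}.$$

For a function $h$ with $\|h\|_2=1$, we estimate $\beta(h)=\int_0^1fh$ by

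$$\widehat\beta(h)=\frac1n\sum_{i=1}^nW_i\mathbb I_{\{|W_i|\le\gamma_n\}},\qquad W_i=\frac{Y_i\,h(X_i)}{g(X_i)}. \tag{6}$$

Let $\widehat c_{\tau,k}=\widehat\beta(\phi_{\tau,k})$ and $\widehat d_{j,k}=\widehat\beta(\psi_{j,k})$, and let $j_1$ be the integer with $m/2<2^{j_1}\le m$. The hard thresholding estimator with constant $\kappa$ is

$$\widehat f=\sum_k\widehat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\widehat d_{j,k}\mathbb I_{\{|\widehat d_{j,k}|\ge\kappa\lambda_n\}}\psi_{j,k}. \tag{7}$$

For $m=n_\theta$ this is exactly the estimator of [4], where $\kappa$ is required to be at least an explicit constant greater than $2$.

## 5. Results

### 5.1. Auxiliary results

The first proposition contains the whole treatment of the dependence.

**Proposition 1.** *Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary and let $V_i=F(Z_i)$, where $F$ is measurable with values in $[-1,1]$. For every $x>0$ and every integer $q\ge1$,*

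$$\mathbb P\left(\Big|\frac1n\sum_{i=1}^nV_i-\mathbb E(V_1)\Big|>\mathbb E(V_1^2)+2x\right)\le2e^{-nx/q}+\frac{12\alpha_q}{x}.$$

The second applies it to (6).

**Proposition 2.** *In model* (1), *suppose that the assumptions of Section* 2 *and condition* (5) *hold. For every $\rho>1$, there is a constant $C$ such that, for all $n\ge2$ and all $h$ with $\|h\|_2=1$,*

$$\mathbb P\big(|\widehat\beta(h)-\beta(h)|>\rho\lambda_n\big)\le Cm^{-4}.$$

### 5.2. Main result

**Theorem 1.** *In model* (1), *suppose that the assumptions of Section* 2 *and condition* (5) *hold, and define $\widehat f$ by* (7) *with $\kappa>1$. Let $r\ge1$, and let either $p\ge2$ and $s\in(0,N)$, or $p\in[1,2)$ and $s\in(1/p,N)$. There is a constant $C$, independent of $n$ and of $f\in B^s_{p,r}(H)$, such that*

$$\mathbf R(\widehat f,f)\le C\left(\frac{\ln m}{m}\right)^{2s/(2s+1)}. \tag{8}$$

*In particular, this holds with $m=n_\theta=n^{\theta/(\theta+1)}$ for every $\theta>0$.*

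The last assertion contains [4, Theorem 1]. That theorem is stated for $\theta>0$, although its written proof uses $\theta>1$, both in the variance bound and in the quoted Bernstein inequality. No such distinction arises here.

Condition (5) also allows $m=\max(2,n/(\ln n)^b)$ with $b>1/\theta$, which gives the rate $((\ln n)^{1+b}/n)^{2s/(2s+1)}$. The polynomial loss from $n$ to $n_\theta$ is therefore caused by the tuning and can be avoided in this model.

The limiting case of independent data with $m=n$, mentioned in [4], is covered by the remark at the end of Section 6.

## 6. Proofs

Below, $C$ denotes constants that may change from line to line and do not depend on $n$, $j$, $k$, $h$ or $f$.

### 6.1. Proof of Proposition 1

Set

$$G_i=\mathbb E(e^{V_i}\mid\mathcal F_{i-q})\in[e^{-1},e],\qquad L=\sum_{i=1}^n(V_i-\ln G_i),\qquad D=\sum_{i=1}^n|G_i-\mathbb E(G_i)|.$$

Since $e^y\le1+y+y^2$ on $[-1,1]$ and $\mathbb E(G_i)=\mathbb E(e^{V_1})$,

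$$\ln G_i\le G_i-1\le\mathbb E(V_1)+\mathbb E(V_1^2)+|G_i-\mathbb E(G_i)|.$$

Summing over $i$ gives

$$\frac1n\sum_{i=1}^nV_i-\mathbb E(V_1)\le\mathbb E(V_1^2)+\frac{L+D}{n}. \tag{9}$$

*Upper bound for $L$.* For $1\le\ell\le q$, let $P_\ell$ be the product of the ratios $e^{V_i}/G_i$ over the indices $i\in\{1,\dots,n\}$ congruent to $\ell$ modulo $q$, an empty product being $1$. The ratio with index $i$ is $\mathcal F_i$-measurable and has conditional mean $1$ given $\mathcal F_{i-q}$. Removing the factors by conditioning, from the last to the first, gives $\mathbb E(P_\ell)=1$. By the arithmetic-geometric mean inequality,

$$\mathbb E(e^{L/q})=\mathbb E\big((P_1\cdots P_q)^{1/q}\big)\le\frac1q\sum_{\ell=1}^q\mathbb E(P_\ell)=1. \tag{10}$$

*Upper bound for $D$.* The event $A=\{G_i>\mathbb E(G_i)\}$ belongs to $\mathcal F_{i-q}$. By stationarity and the definition of $\alpha_q$,

$$\mathbb E|G_i-\mathbb E(G_i)|=2\,\mathrm{Cov}(\mathbb I_A,e^{V_i})=2\int_0^e\mathrm{Cov}\big(\mathbb I_A,\mathbb I_{\{e^{V_i}>y\}}\big)\,dy\le6\alpha_q. \tag{11}$$

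Markov's inequality, with (10) and (11), gives $\mathbb P(L>nx)\le e^{-nx/q}$ and $\mathbb P(D>nx)\le6\alpha_q/x$. By (9), the sum of these two bounds controls the upper deviation. Applying the same argument to $-V_i$ proves Proposition 1. ∎

### 6.2. Proof of Proposition 2

The error $\xi_1$ is centered and independent of $X_1$. Hence, by (3),

$$\mathbb E(W_1)=\beta(h),\qquad \mathbb E(W_1^2)=\int_0^1\big(f^2+\mathbb E(\xi_1^2)\big)\frac{h^2}{g}\le\mu^2.$$

The bias caused by the truncation therefore satisfies

$$|\mathbb E(\widehat\beta(h))-\beta(h)|\le\mathbb E\big(|W_1|\mathbb I_{\{|W_1|>\gamma_n\}}\big)\le\frac{\mu^2}{\gamma_n}=\lambda_n. \tag{12}$$

Fix $t\in(0,1]$ with $1+3t\le\rho$, and apply Proposition 1 with

$$V_i=\frac{t}{\gamma_n}W_i\mathbb I_{\{|W_i|\le\gamma_n\}},\qquad x=t^2v,\qquad q=\left\lceil\Big(\frac{5\ln m}{c}\Big)^{1/\theta}\right\rceil.$$

Here $|V_i|\le1$, $\mathbb E(V_1^2)\le t^2v$ and, by (2), $\alpha_q\le\gamma m^{-5}$. Since $\gamma_nv=\lambda_n$, we get

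$$\mathbb P\big(|\widehat\beta(h)-\mathbb E(\widehat\beta(h))|>3t\lambda_n\big)\le2m^{-t^2n/(mq)}+\frac{12\gamma}{t^2m^4\ln m}.$$

By (5), both $n/(mq)$ and $\ln m$ tend to infinity, so the right-hand side is at most $Cm^{-4}$. Together with (12), this proves Proposition 2. ∎

### 6.3. Proof of Theorem 1

The estimator (7) uses at most $2^\tau+2m$ estimated coefficients, each bounded by $\gamma_n$ in absolute value. Thus we always have

$$\|\widehat f-f\|_2^2\le2(2^\tau+2m)\gamma_n^2+2C_*^2\le Cm^2. \tag{13}$$

This settles any finite set of values of $n$, so we may assume that $j_1\ge\tau$ and $1/m\le v\le1$.

Fix $\rho\in(1,\kappa)$. Let $\mathcal E$ be the event that every $\widehat c_{\tau,k}$, and every $\widehat d_{j,k}$ with $j\le j_1$, is within $\rho\lambda_n$ of the coefficient it estimates. Proposition 2 and a union bound give $\mathbb P(\mathcal E^c)\le Cm^{-3}$. By (13), the contribution of $\mathcal E^c$ to the MISE is at most $C/m\le Cv$.

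On $\mathcal E$, a retained coefficient $\widehat d_{j,k}$ has error at most $\rho\lambda_n$, and then $|d_{j,k}|\ge(\kappa-\rho)\lambda_n$. A discarded one leaves the error $|d_{j,k}|\le(\kappa+\rho)\lambda_n$. In both cases the squared error is at most $C\min(d_{j,k}^2,v)$. The $2^\tau$ scaling coefficients contribute at most $Cv$. Parseval's identity now gives

$$\mathbf R(\widehat f,f)\le C(v+S_1+S_2), \tag{14}$$

where

$$S_1=\sum_{j\ge\tau}\sum_k\min(d_{j,k}^2,v),\qquad S_2=\sum_{j>j_1}\sum_kd_{j,k}^2.$$

The left-hand side of (4) is nondecreasing in $p$, so if $p>2$ we may replace $p$ by $2$. With $p\le2$ and $\delta=s+1/2-1/p$, inequality (4) reads

$$\sum_k|d_{j,k}|^p\le C2^{-j\delta p}. \tag{15}$$

Moreover $\delta\ge s/(2s+1)$, because $\delta=s$ if $p=2$ and $\delta>1/2$ if $p<2$.

*Upper bound for $S_1$.* Let $K=v^{-1/(2s+1)}$, so that $K^{-\delta p}=Kv^{p/2}$. Bound $\min(d_{j,k}^2,v)$ by $v$ when $2^j\le K$, and by $v^{1-p/2}|d_{j,k}|^p$ otherwise. By (15),

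$$S_1\le v\sum_{2^j\le K}2^j+Cv^{1-p/2}\sum_{2^j>K}2^{-j\delta p}\le CKv=Cv^{2s/(2s+1)}.$$

*Upper bound for $S_2$.* Since $p\le2$, (15) also gives

$$S_2\le\sum_{j>j_1}\Big(\sum_k|d_{j,k}|^p\Big)^{2/p}\le C\sum_{j>j_1}2^{-2j\delta}\le Cm^{-2\delta}\le Cv^{2s/(2s+1)}.$$

Inserting these two bounds in (14) gives (8) and proves Theorem 1. ∎

**Remark.** Suppose that the $Z_i$ are independent and $m=n$. In Section 6.2, take instead $t=q=1$ and $x=4v$. Since $\alpha_1=0$, Proposition 1 and (12) give $\mathbb P(|\widehat\beta(h)-\beta(h)|>10\lambda_n)\le2n^{-4}$. Section 6.3, with $\rho=10$, then yields the rate $(\ln n/n)^{2s/(2s+1)}$ for every $\kappa>10$. This includes all the constants allowed in [4] in the limit $\theta\to\infty$, since they exceed $2+32/3$.
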